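# Optimal polynomial-time estimation in functional single-index regression, link by link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for each Hölder link, the accuracy attainable in polynomial time in the Functional Single-Index Model (FSIM) with Gaussian curves. Let the covariance eigenvalues be of order $j^{-a}$, and let $c_j$ be the Hermite coefficients of the link. The best squared error on the index is $1/k$, where $k$ is the first large degree such that $k^{1+1/a}>n\sum_{j\le k}jc_j^2$. The best prediction error is of order $\sum_j c_j^2\min(1,j/k)$. Both statements are exact up to replacing $n$ by $n^{1\pm\epsilon}$. The lower bounds cover all polynomial-time procedures under a standard lattice assumption, even when the link is known. The upper bounds need no knowledge of the link if $a\le2$. As a consequence, for unknown $\beta$-Hölder links and any $a>1$, the one-dimensional exponent $2\beta/(2\beta+1)$ is attainable in polynomial time if and only if $a(2\beta-1)\ge2$. Exhaustive search attains it whenever $a\ge2$.

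## 1 Introduction

Semiparametric models are used in functional regression because they promise flexibility at the statistical cost of a low-dimensional problem. The simplest is the FSIM
$$Y=r(\langle\theta_0,X\rangle)+\varepsilon, \tag{1}$$
where $X$ and $\theta_0$ belong to a separable Hilbert space $\mathcal H$ and $\mathbb E(\varepsilon|X)=0$. Ferraty, Peuch and Vieu (2003) treated a known index, and Ait-Saïdi et al. (2008) selected it by cross-validation. Chen, Hall and Müller (2011) obtained polynomial rates for the minimiser of a non-convex criterion. For Gaussian curves, linear least squares recovers the direction when the link has a linear component (Balasubramanian, Müller and Sriperumbudur, 2022).

Our starting point is Novo, Aneiros and Vieu (2019). They show that cross-validated kernel and $k$NN estimators reach the one-dimensional rate for a $\beta$-Hölder link. Their set $\Theta_n$ of candidate directions must have polynomial size and lie within a bandwidth of $\theta_0$. The grid they use in practice grows exponentially with the number of basis functions, and they observe that its size must be balanced against accuracy. This raises the question studied here: *how accurate can one be when the index has to be found in polynomial time?*

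We answer it for each link separately. With $c_j$ the Hermite coefficients of $r$, exhaustive search works at the resolution $k$ given by
$$k^{1+1/a}\approx n\sum_{j}\min(j,k)\,c_j^2 .$$
We prove that polynomial-time procedures reach, and cannot pass, the *first* solution of
$$k^{1+1/a}\approx n\sum_{j\le k}j\,c_j^2 .$$
Fine features of the link can therefore be exploited only if all intermediate scales carry enough information to lead to them. The resulting gap occurs with a signal of constant size, and even for one fixed, known link.

The closest work concerns isotropic covariates in $\mathbb R^d$ with $d\to\infty$. Song, Zadik and Bruna (2021) derive lattice hardness for periodic links whose frequency grows with $d$. General links are treated by Damian et al. (2024) and Joshi et al. (2025), with lower bounds for statistical-query and low-degree algorithms. Fixed-point descriptions of algorithmic limits are familiar from message passing (Barbier et al., 2019; Defilippis et al., 2026), which is optimal among first-order methods (Celentano, Montanari and Wu, 2020).

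We know of no earlier reduction that gives a matching bound for an arbitrary link. Such a reduction has two difficulties to overcome: the link is not periodic, and its smooth part reveals polynomially many bits about the index.

Section 2 presents the estimator and Section 3 the main results. Section 4 draws the consequences for data-driven choices of the direction, and Section 5 lists open questions. Proofs are in the Appendix.

## 2 The functional single-index model

### 2.1 Motivation

Throughout, $X$ has the known Gaussian law
$$X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j,\qquad C_1j^{-a}\le\lambda_j\le C_2j^{-a},\quad a>1. \tag{2}$$
Here $(e_j)$ is an orthonormal basis, the $\lambda_j$ are non-increasing, and the scores $\xi_j$ are independent $N(0,1)$. Brownian motion has $a=2$.

We identify $\theta$ with $w=(\sqrt{\lambda_j}\langle\theta,e_j\rangle)_j$, so that $\langle\theta,X\rangle=w\cdot\xi$. The Euclidean norm is $|\cdot|$. We normalise by $|w_0|=1$, which makes the index standard normal. Write $m_w=r(w\cdot\xi)$, and let $r=\sum_{j\ge0}c_jH_j$ be the expansion in orthonormal Hermite polynomials. Define
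$$I_r(k)=\sum_{j\le k}jc_j^2,\qquad \omega_r(k)=\sum_{j}c_j^2\min(1,j/k).$$

If a trial index has correlation $\rho$ with the true one, the regression of $Y$ on it has coefficients $\rho^jc_j$. At squared distance $1/k$, the degrees up to about $k$ are visible, and they carry information $I_r(k)$ about the index. To improve the index, about $k^{1/a}$ coordinates must be estimated, with total variance $k^{1/a}/(nI_r(k))$. Progress is possible as long as this is below $1/k$.

### 2.2 The statistics

The estimator repeats this improvement step, in the spirit of the iterated average derivatives of Hristache, Juditsky and Spokoiny (2001).

Put $N=n/\log^7n$, and split the i.i.d. sample into $\lceil\log^2n\rceil$ batches of equal size $n'$. Each execution of Steps 1–3 uses a new batch, and "ave" is the average over that batch. Let $\xi^{(i)}$ be the scores of $X_i$. For a unit vector $w$, set $V_i=w\cdot\xi^{(i)}$ and
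$$\hat c_j(w)=\operatorname{ave}\ Y_iH_j(V_i)\,1\{|V_i|\le\log n\}.$$

*Step 1.* Let $k=k_1=\lceil\log\log n\rceil$. Normalise the nonzero points of $k_1^{-2}\mathbb Z^{k_1}\cap[-1,1]^{k_1}$, and choose among them a maximiser $w$ of $\sum_{j=1}^{k_1}\hat c_j(w)^2$. Change its sign if its first coordinate is negative.

*Step 2.* Compute $\hat c_j=\hat c_j(w)$ for $j\le k$, and $\hat I(l)=\sum_{j\le l}j\hat c_j^2$. Look for $1\le l\le k$ with
$$2N\hat I(l)\ge\max\{l^{3/2},k^{1+1/a}\}. \tag{3}$$
If there is none, or if $k>n^a$, go to Step 4.

*Step 3.* Let $\hat g=\sum_{j\le l}\hat c_jH_j'$, and let $\Pi$ keep the first $\lceil k^{1/a}\log n\rceil$ coordinates. Compute
$$\tilde w=w+\hat I(l)^{-1}\operatorname{ave}\ Y_i\,\hat g(V_i)\,(\Pi\xi^{(i)}-V_iw).$$
Replace $w$ by $\tilde w/|\tilde w|$ and $k$ by $2k$, and return to Step 2.

*Step 4.* Output $\hat w=w$, $\hat k=k$ and $\hat m=\sum_{j=0}^{\hat l}\hat c_jH_j(\hat w\cdot\xi)$. Here $\hat l$ maximises $\sum_{j=0}^l\hat c_j^2-\sqrt l/N$ over $1\le l\le\hat k$.

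When $r$ is known, we use $c_j$ in place of $\hat c_j$ in Steps 2 and 3, delete $l^{3/2}$ from (3), and output $\hat m=m_{\hat w}$. Both versions run in polynomial time.

## 3 Asymptotic results

### 3.1 Presentation and general notation

Let $\|\cdot\|$ be the $L^2$ norm under the law of $X$. We consider the losses
$$\ell_1=|\hat w-w_0|^2,\qquad \ell_2=\|\hat m-m_{w_0}\|^2.$$

An estimator is *efficient* if it is computed by randomised Boolean circuits of size polynomial in $n$. These read polynomially many digits of the responses and scores, and a predictor also reads a new curve. This includes all polynomial-time algorithms, and it allows tables of the link to be built in. As usual, we describe procedures over the reals and implement them with polynomially many digits.

### 3.2 The case of $r$ known

#### 3.2.1 Assumptions

Fix constants $c_*\in(0,1)$, $R>\lambda_1^{-1/2}$, $\beta\in(0,1]$, $L\ge4$, $v\in(0,0.4]$ and $\sigma^2\ge4$. The numerical restrictions only ensure that our examples belong to the model.

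**About the direction.** The vector $w_0$ belongs to
$$\Theta=\Big\{w:\ |w|=1,\ w_1\ge c_*,\ \sum_jw_j^2/\lambda_j\le R^2\Big\}.$$
The first two conditions identify the model. The third bounds the norm of $\theta_0$ in $\mathcal H$.

**About the link.** The link belongs to the class $\mathcal R$ of functions with
$$|r|\le L,\qquad |r(u)-r(u')|\le L|u-u'|^\beta,\qquad \sum_{j\ge1}c_j^2\ge v.$$

**About the errors.** We assume $\mathbb E(\varepsilon|X)=0$ and $\mathbb E(\varepsilon^2|X)\le\sigma^2$. This is the moment condition of Novo et al. (2019) with exponent two. We write $\mathcal P(r)$ for the set of all laws of $(X,Y)$ with link $r$ that satisfy these assumptions.

**About computation.** This assumption is used only for lower bounds. Fix $A>0$, and draw $s$ uniformly from the unit sphere of $\mathbb R^d$. A *planted pair* is $(x,\phi)$ with
$$x\sim N(0,I_d),\qquad \phi=\sqrt d\,s\cdot x+d^{-A}G\pmod 1,$$
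where $G$ is an independent $N(0,1)$ variable. In a *null pair*, $\phi$ is uniform and independent of $x$.

> **(H)** For every $A>0$ and every polynomial-size family of circuits, the probabilities of accepting a sample of planted pairs (independent given $s$) and a sample of independent null pairs differ by $o(1)$ as $d\to\infty$.

This is the hardness of *continuous learning with errors*, in its non-uniform form. Bruna, Regev, Song and Tang (2021) give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. Gupte, Vafa and Vaikuntanathan (2022) relate it classically to ordinary learning with errors.

#### 3.2.2 The result

Let $k_0$ be the least integer with $L^2(2/k_0)^\beta\le v/2$. For $t\ge1$, define
$$k_r(t)=\min\{k\ge k_0:\ k^{1+1/a}>t\,I_r(k)\}.$$
Below, "with high probability" means with probability tending to one, uniformly over $r\in\mathcal R$ and $\mathcal P(r)$.

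**Theorem 3.1.** *Let the link be known.*

*(a) With high probability, the estimator of Section 2.2 satisfies*
$$\ell_1\le1/k_r(N),\qquad \ell_2\le2\,\omega_r(k_r(N)).$$

*(b) Assume (H). Let $\epsilon\in(0,1)$, let $r_n\in\mathcal R$ be any sequence of links, and put $k=k_{r_n}(n^{1+\epsilon})$. All efficient estimators satisfy*
$$\liminf_n\sup_{\mathcal P(r_n)}\mathbb P\Big(\ell_1>\frac1k\Big)\ge\frac12,\qquad \liminf_n\sup_{\mathcal P(r_n)}\mathbb P\Big(\ell_2>\frac{\omega_{r_n}(k)}8\Big)\ge\frac12 .$$

**Remark 3.2.** The predictor in (b) need not have single-index form. The function $k_r$ can jump, which is why the slack is placed in its argument. For $k>k_0$, we have $k_r(t)\ge k$ exactly when
$$t\ \ge\ \max_{k_0\le l<k}\ \frac{l^{1+1/a}}{I_r(l)}.$$
Up to a power $1+o(1)$, this maximum is the sample size that an efficient estimator needs to reach squared error $1/k$. It is set by the worst intermediate scale.

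### 3.3 The case of $r$ unknown

Put
$$\gamma=\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{a\beta}{a+1}\Big\}.$$

**Theorem 3.3.** *Consider the version of the estimator that does not use $r$.*

*(a) If $a\le2$, then with high probability $\ell_1\le1/k_r(N)$ and $\ell_2\le C\omega_r(k_r(N))$.*

*(b) For every $a>1$, with high probability $\ell_1\le CN^{-a/(a+1)}$ and $\ell_2\le CN^{-\gamma}$.*

*(c) Assume (H) and let $\epsilon>0$. There are links $r_n\in\mathcal R$ such that, with $N(0,1)$ errors independent of $X$, every efficient predictor satisfies*
$$\liminf_n\sup_{w_0\in\Theta}\mathbb P\big(\ell_2>n^{-a\beta/(a+1)-\epsilon}\big)\ge\tfrac12 .$$

Thus, for $a\le2$, one automatic procedure matches the bound of Theorem 3.1(b) at every link. For comparison, we record what a standard covering argument gives when time is unlimited.

**Proposition 3.4.** *If $r$ is known, there is a predictor such that, with high probability,*
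$$\ell_2\le C\min_{k\le n^a}\Big\{\omega_r(k)+\frac{k^{1/a}\log n}{n}\Big\}\le C'n^{-a\beta/(a\beta+1)}\log n .$$
*If $r$ is unknown, there is one with $\ell_2\le C\big(n^{-2\beta/(2\beta+1)}+n^{-a\beta/(a\beta+1)}\big)\log^2n$.*

**Remark 3.5.** There is no polynomial gap between Theorem 3.1 and this bound when $I_r(k)\asymp k\omega_r(k)$. This is the case for Lipschitz links, where $k_r(t)\asymp t^{a/(a+1)}$. It is also the case for links that are equally rough at all scales, that is $I_r(k)\asymp k^{1-\beta}$. For those, $k_r(t)\asymp t^{a/(a\beta+1)}$, so roughness makes the index easier to estimate.

## 4 Data-driven selection of the direction

Say that a predictor *attains the exponent* $\gamma'$ if $\ell_2\le n^{-\gamma'}$ with high probability.

**Corollary 4.1.** *Assume (H).*

*(a) With unknown link, the supremum of the exponents attained by efficient predictors is $\gamma$. It equals $2\beta/(2\beta+1)$ if and only if $a(2\beta-1)\ge2$. The same holds if the errors are restricted to be independent $N(0,1)$.*

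*(b) Let $\beta<1$, $h_\nu=2^{-\nu!}$ and*
$$r(u)=\sin u+\sum_{\nu\ge1}2^{-\nu}h_\nu^\beta\cos(u/h_\nu).$$
*For every $\epsilon>0$ and every efficient predictor, there are infinitely many $n$ with*
$$\sup_{\mathcal P(r)}\mathbb P\big(\ell_2>n^{-a\beta/(a+1)-\epsilon}\big)\ge\tfrac13 .$$

**Remark 4.2.** Building $\Theta_n$ from the data in polynomial time and then cross-validating a kernel or $k$NN smoother is an efficient procedure. Hence, in our Gaussian, integrated-loss setting, no such construction delivers the one-dimensional rate when $a(2\beta-1)<2$. For Brownian curves, exhaustive search attains the one-dimensional rate up to logarithms for every $\beta$, while the polynomial-time exponent is $2\beta/3$. At $\beta=1/2$ the two rates are $n^{-1/2}$ and $n^{-1/3}$.

## 5 Some tracks for future

Three questions remain open.

- For $a>2$ and an unknown link, we have found the worst-case exponent but not the exponent at each link.
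- Theorem 3.1(b) is minimax over errors of bounded conditional variance. If the error law is fixed and known, transforming $Y$ may help for some links, although Theorem 3.3(c) shows that the worst case is unchanged for Gaussian errors.
- We have assumed that the law of $X$ is Gaussian and known. The corresponding formula for other designs is unknown.

## Appendix: Proofs

The letters $c,C$ denote positive constants that depend only on fixed parameters, and $n$ is large. We drop the subscript $r$ from $I_r$ and $\omega_r$.

### A.1 Some auxiliary results

We use four classical facts.

- $H_j'=\sqrt j\,H_{j-1}$.
- If $U,V$ are jointly Gaussian and standard with correlation $\rho$, then $\mathbb EH_i(U)H_j(V)=\rho^j1_{i=j}$.
- For $0\le x<1$, $\sum_jx^jH_j(u)^2=(1-x^2)^{-1/2}e^{xu^2/(1+x)}$ (Mehler's formula).
- The squared Hermite coefficients of $\cos(u/h)$ are the Poisson$(h^{-2})$ probabilities at even $j$, and zero at odd $j$.

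By the last fact and Chebyshev's inequality, the coefficients of $\cos(u/h)$ satisfy
$$\sum_jc_j^2\ge\tfrac12,\qquad \sum_{j\le h^{-2}/2}c_j^2\le4h^2. \tag{4}$$

**Lemma A.1.** *Let $r\in\mathcal R$.*

*(i) Let $w,w'$ be unit vectors and $\rho=w\cdot w'=1-|w-w'|^2/2$. Then $\|m_w-m_{w'}\|^2$ is at least $\omega(k)$ if $0\le\rho\le1-1/k$, and at most $2\omega(k)$ if $\rho\ge1-1/k$.*

*(ii) We have $v/k\le\omega(k)\le L^2(2/k)^\beta$, $\ I(k)\le k\omega(k)$, and $I(k_0)\ge\sum_{j=1}^{k_0}c_j^2\ge v/2$.*

*(iii) We have $(tv/2)^{a/(a+1)}\le k_r(t)\le Ct^{a/(a\beta+1)}$.*

*Proof.* The squared distance in (i) equals $2\sum_jc_j^2(1-\rho^j)$, and
$$\tfrac12\min(1,j/k)\le1-(1-1/k)^j\le\min(1,j/k).$$
This proves (i). Taking $\rho=1-1/k$ and using the Hölder condition gives the upper bound on $\omega$. The rest of (ii) follows from the definitions. Part (iii) follows from $v/2\le I(k)\le Ck^{1-\beta}$ for $k\ge k_0$. ∎

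**Lemma A.2.** *For a fixed unit vector $w$, with $\rho=w\cdot w_0$, and every $l\ge1$,*
$$\mathbb E\sum_{j=0}^l(\hat c_j(w)-\rho^jc_j)^2\le C\sqrt l\,\frac{\log^3n}{n}.$$

*Proof.* We have $\mathbb EYH_j(V)=\rho^jc_j$. By Bessel's inequality, the squared biases sum to at most $L^2\,\mathbb P(|V|>\log n)\le1/n$.

Mehler's formula with $x=l/(l+1)$ gives $\sum_{j\le l}H_j(u)^2\le e\sqrt{l+1}\,e^{u^2/2}$. Also $\mathbb E(Y^2|X)\le L^2+\sigma^2$. Integrating over $|u|\le\log n$, the variances sum to at most $C\sqrt l\,\log n/n'$. ∎

The next lemma builds a design that looks Gaussian, but on which two distinct indices agree modulo prescribed periods. Conditioning on the phase is due to Bruna et al. (2021). Mixtures over periods appear in Diakonikolas et al. (2022). Replacing a design by an indistinguishable one that loses information is a cryptographic device; see Goldwasser et al. (2010).

**Lemma A.3.** *Fix $\eta,q>0$. Let $d=\lceil n^\eta\rceil$, and let $D$ and $1/\delta$ be polynomially bounded in $n$. Suppose we are given*

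- *a subspace $S\subset\mathbb R^D$ with $\dim S>d$;*
- *a vector $z\in S$ with $|z|\ge\delta/2$;*
- *at most $n$ periods $\tau_i\in[\delta/(8d),\delta/(4d)]$.*

*For $A=A(\eta,q)$ large enough, a polynomial-time procedure turns pairs $(x,\phi)$ into vectors $\zeta_i\in\mathbb R^D$ with the following properties, up to total variation $o(1)$.*

*(i) With null pairs, the $\zeta_i$ are independent $N(0,I_D)$.*

*(ii) With planted pairs, there is a random vector*
$$z'=\rho z+\tfrac\delta4u,\qquad \rho=\sqrt{1-\delta^2/(16|z|^2)},$$
*where $u$ is uniform on the unit sphere of $S\cap z^\perp$. Given $z'$, the $\zeta_i$ are independent. The density of $\zeta_i$ with respect to $N(0,I_D)$ is at most $n^q$. It is proportional to $\pi_i((z'-z)\cdot\zeta/\tau_i)$, for an even function $\pi_i$ that does not depend on $(S,z,z')$. With probability $1-o(1)$,*
$$\operatorname{dist}\big((z'-z)\cdot\zeta_i/\tau_i,\ \mathbb Z\big)\le2n^{-q}\quad\text{for all }i. \tag{5}$$

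*Moreover $|z'|=|z|$ and $\delta^2/16\le|z'-z|^2\le\delta^2/8$.*

*Proof.* We first change the frequency. Let $\mu=\delta/(4\tau_i\sqrt d)\in[\sqrt d,2\sqrt d]$ and $M=\lceil\mu^2\rceil$. Add $M$ pairs to obtain $(\bar x,\bar\phi)$, and keep the sum with probability $\exp\{-|\bar x|^2(\mu^{-2}-M^{-1})/2\}$. The overall probability of keeping it is $(\mu^2/M)^{d/2}\ge(1-1/d)^{d/2}\ge1/2$.

Given that it is kept, $x=\bar x/\mu$ is $N(0,I_d)$. In the null case $\bar\phi$ is uniform and independent of $x$. In the planted case
$$\bar\phi=\frac{\delta}{4\tau_i}\,s\cdot x+\sqrt M\,d^{-A}G\pmod1 .$$

Draw once a uniformly random isometry $J:\mathbb R^d\to S\cap z^\perp$, and define $z'$ with $u=Js$. The procedure does not know $z'$. With a fresh $G^*\sim N(0,I_D)$, it computes
$$\zeta=Jx+(I-JJ^\top)G^*,\qquad \psi=\bar\phi+(\rho-1)\,z\cdot\zeta/\tau_i\pmod 1.$$
It repeats until $\psi$ is within $n^{-q}$ of an integer, and then sets $\zeta_i=\zeta$.

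Each proposal $\zeta$ is $N(0,I_D)$. In the null case $\psi$ is uniform and independent of $\zeta$, which proves (i). In the planted case
$$\psi=(z'-z)\cdot\zeta/\tau_i+\sqrt M\,d^{-A}G\pmod 1.$$
This gives the stated density, with $\pi_i(y)=\mathbb P\{\operatorname{dist}(y+\sqrt Md^{-A}G,\mathbb Z)\le n^{-q}\}$.

A Gaussian variable of variance at least one has density at least $1/2$ modulo one. The acceptance probability is therefore at least $n^{-q}$. This gives the density bound, and shows that polynomially many trials suffice except with probability $o(1)$.

Choose $A$ with $2\sqrt d\,d^{-A}\le n^{-q-1}$. A union bound over the trials gives (5). The last assertion is a direct computation. ∎

### A.2 Proof of Theorems 3.1(a), 3.3(a) and 3.3(b)

We show that, with high probability, every visit to Step 2 satisfies
$$|w-w_0|^2\le\frac1{25k}. \tag{6}$$
With $\rho=w\cdot w_0$, this implies $\rho^j\in[0.98,1]$ for $j\le k$.

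**Initialisation.** Since $\sum_{j>D}w_{0,j}^2\le C_2R^2D^{-a}$ and $a>1$, some grid point has squared correlation $x^*=1-o(1/k_1)$ with $w_0$.

The grid has $n^{o(1)}$ points. By Lemma A.2 and Markov's inequality, with high probability the criterion is within $Cn^{-1/4}$ of $\Phi(\rho^2)$ at all of them, where $\Phi(x)=\sum_{j=1}^{k_1}c_j^2x^j$.

Now $\Phi(x)/x$ is non-decreasing, and $\Phi(x^*)\ge v/4$. So the maximiser has $\rho^2\ge x^*-Cn^{-1/4}=1-o(1/k_1)$. Its sign is chosen correctly because $w_{0,1}\ge c_*$. Hence (6) holds for $k=k_1$.

**The coefficients.** There are $O(\log n)$ rounds, each with $O(\log n)$ dyadic values $l\le 2k$. Apply Lemma A.2 and Markov's inequality at these values, conditionally on the past. With probability $1-O(1/\log n)$, in every round of the unknown-link version,
$$\sum_{j=0}^l(\hat c_j-\rho^jc_j)^2\le\frac{\sqrt l}{N\log n}\qquad(1\le l\le k). \tag{7}$$

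**One update.** Assume (6) and (3), and condition on everything before the batch of Step 3. Note that $\Pi w=w$, so $\Pi\xi-Vw$ is independent of $V$. Gaussian integration by parts gives
$$\mathbb E\,Y\hat g(V)(\Pi\xi-Vw)=\Big(\sum_{j=1}^lj\hat c_jc_j\rho^{j-1}\Big)(\Pi w_0-\rho w).$$
This holds first for polynomial links, and then for all links by continuity in $L^2$. Put $\alpha=\sum_{j\le l}j\hat c_j\rho^jc_j/\hat I(l)$. Then
$$\rho\,\mathbb E\tilde w-w_0=(\alpha-1)(\Pi w_0-\rho w)+(\Pi w_0-w_0).$$

If the link is known, $\alpha\in[0.98,1]$. If it is unknown, (3), (7) and the Cauchy–Schwarz inequality give $|\alpha-1|^2\le2/\log n$. Furthermore $|\Pi w_0-\rho w|\le|w_0-w|$ and $|\Pi w_0-w_0|^2\le C/(k\log n)$.

Since $\mathbb E\hat g(V)^2=\hat I(l)$, independence and (3) yield
$$\mathbb E|\tilde w-\mathbb E\tilde w|^2\le\frac{Ck^{1/a}\log n}{n'\hat I(l)}\le\frac{C}{k\log^4n}.$$
So, except with probability $C/\log^3n$,
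$$\Big|\frac{\tilde w}{|\tilde w|}-w_0\Big|\le2|\rho\tilde w-w_0|\le\frac{0.04}{5\sqrt k}+\frac{C}{\sqrt{k\log n}}\le\frac1{5\sqrt{2k}}.$$
A union bound over the rounds proves (6).

**The stopping level.** Suppose that $NI(l)\ge\max\{l^{3/2},k^{1+1/a}\}$ for some $l\le k$. Then (7) gives
$$\hat I(l)^{1/2}\ge\big(0.98-(\log n)^{-1/2}\big)I(l)^{1/2},$$
so (3) holds.

Taking $l=k_0$ shows that $\hat k\ge(Nv/2)^{a/(a+1)}$. If $a\le2$, then $k^{3/2}\le k^{1+1/a}$, so $l=k$ works whenever $k<k_r(N)$. The same is immediate for a known link and any $a$. As $k_r(N)\le n^a$, we obtain $\hat k\ge k_r(N)$ in these two cases.

With (6), this proves all the bounds on $\ell_1$. Lemma A.1(i) then completes the proof of Theorem 3.1(a).

**Prediction with an unknown link.** Let $\tilde c_j=\rho^jc_j$, $\ T(l)=\sum_{j>l}\tilde c_j^2\le\omega(l)$, and $\operatorname{pen}(l)=\sqrt l/N$. By orthogonality,
$$\ell_2=\sum_jc_j^2(1-\rho^{2j})+\sum_{j\le\hat l}(\hat c_j-\tilde c_j)^2+T(\hat l).$$
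The first term is at most $\omega(\hat k)$. The second is at most $\operatorname{pen}(\hat l)/4$ by (7). Fix $l\le\hat k$.

If $\hat l\ge l$, the definition of $\hat l$ gives
$$\operatorname{pen}(\hat l)-\operatorname{pen}(l)\le\sum_{l<j\le\hat l}\hat c_j^2\le2T(l)+\tfrac12\operatorname{pen}(\hat l).$$
If $\hat l<l$, it gives $\sum_{\hat l<j\le l}\hat c_j^2\le\operatorname{pen}(l)$, so that $T(\hat l)\le T(l)+\frac52\operatorname{pen}(l)$. In both cases
$$\ell_2\le4\omega(l)+3\sqrt l/N. \tag{8}$$

For Theorem 3.3(a), take $l=k_r(N)-1$. Then $\sqrt l/N\le I(l)/l\le\omega(l)\le2\omega(k_r(N))$. For Theorem 3.3(b), take $l=\min\{\hat k,\lceil N^{2/(2\beta+1)}\rceil\}$ and use $\omega(l)\le Cl^{-\beta}$. ∎

### A.3 Proof of Theorem 3.1(b)

We construct errors for which most responses depend on the unknown part of the index only modulo a random period. The remaining responses are fewer than the unknown coordinates. Lemma A.3 then provides a second index that explains the same data.

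#### A.3.1 Parameters

Write $r=r_n$. By the definition of $k$ and Lemma A.1,
$$n^{1/2}\le k\le n^{2a},\qquad nI(k)<n^{-\epsilon}k^{1+1/a}. \tag{9}$$
Set
$$\eta=\tfrac1{20}\min(\epsilon,\beta,1/a),\qquad d=\lceil n^\eta\rceil,\qquad \delta=\frac{d^2}{\sqrt k},$$
$$\tau_0=\frac{\delta}{8d},\qquad \Delta=\delta\log n,\qquad D=\lfloor c\,\delta^{-2/a}\rfloor .$$
Then $\delta\le4n^{-0.15}$ and $D/d\to\infty$.

For $b\in\mathbb R^D$, let $w(b)=(\sqrt{1-|b|^2},b,0,\dots)$. If $c$ is small enough, $w(b)\in\Theta$ whenever $|b|=\delta$. The index is then $U=U_0+b\cdot\zeta$, where
$$U_0=\sqrt{1-\delta^2}\,\xi_1,\qquad \zeta=(\xi_2,\dots,\xi_{D+1}).$$

#### A.3.2 Splitting the link

Let $Z\sim N(0,1)$, and let $T_tr(u)=\mathbb E\,r(e^{-t}u+\sqrt{1-e^{-2t}}Z)$ be the Ornstein–Uhlenbeck semigroup. It multiplies $c_j$ by $e^{-tj}$. With $t=\log^2n/k$ and $K=\lceil2/\eta\rceil$, put
$$f=(\mathrm{Id}-T_t)^Kr,\qquad g=r-f.$$
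Both functions are bounded and $\beta$-Hölder with constant $C$, and $g$ is smooth.

The $j$th coefficient of $g$ is at most $|c_j|\min(1,Ke^{-tj})$ in absolute value. Hence
$$\mathbb Eg'(Z)^2\le I(k)+o(1)\le2I(k). \tag{10}$$

The function $f$ is a linear combination of the $T_{it}r-r$ with $i\le K$. The Hölder condition therefore gives
$$|f(u)|\le Ct^{\beta/2}\qquad(|u|\le2\log n). \tag{11}$$

Let $\mathcal L^*\psi=\psi''+(u\psi)'$ be the Lebesgue adjoint of the generator. For smooth compactly supported $\psi$ and bounded continuous $h$,
$$\int\psi\,(\mathrm{Id}-T_t)h=-\int_0^t\!\!\int(\mathcal L^*\psi)\,T_{t'}h\;dt'.$$
Applying this identity $K$ times gives
$$\Big|\int f\psi\Big|\le L\,t^K\int|(\mathcal L^*)^K\psi| . \tag{12}$$

#### A.3.3 A family of laws in $\mathcal P(r)$

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $\tau$ be a random period such that $\tau/\tau_0$ has a fixed smooth density supported in $[1,2]$. For $|u_0|\le\log n$, define the $\tau$-periodic function of $u$
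$$F(u;u_0,\tau)=\sum_{j\in\mathbb Z}f(u+j\tau)\,\chi\Big(\frac{u+j\tau-u_0}{\Delta}\Big).$$
At most $Cd\log n$ terms are nonzero. By (11) and $\eta\le\beta/20$, we have $|F|\le1$. Since $\Delta\ge n^{-a}$, the function $F$ is also $\beta$-Hölder in $u$ with constant at most $n^{a+1}$.

Call $(u,u_0)$ *regular* if $|u_0|\le\log n$ and $|u-u_0|\le\Delta$. We claim that, for regular pairs,
$$|\mathbb E_\tau F(u;u_0,\tau)-f(u)|\le1/n. \tag{13}$$

The term $j=0$ equals $f(u)$. A term with $j\ne0$ has expectation $\int f\psi_j$, where $\psi_j$ is the cutoff multiplied by the density of $u+j\tau$. It vanishes unless $|j|\le3\Delta/\tau_0=24d\log n$.

We have $\int|\psi_j^{(i)}|\le C\tau_0^{-i}$ for $i\le2K$. On the support of $\psi_j$, the variable is at most $2\log n\le1/\tau_0$ in absolute value. So (12) gives
$$\Big|\int f\psi_j\Big|\le C(t/\tau_0^2)^K\le C(\log n/d)^{2K}.$$
Summing over $j$ proves (13), because $d^{2K}\ge n^4$.

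Next define
$$e(u,u_0)=r(u)-g(u_0)-\mathbb E_\tau F(u;u_0,\tau),$$
$$p(u_0)=\frac1n+\sup_{|u-u_0|\le\Delta}(g(u)-g(u_0))^2\qquad(|u_0|\le\log n),$$
and set $p(u_0)=0$ otherwise. Then $p\le1$, and (13) gives $e^2\le2p$ on regular pairs.

Given $X$, draw independently $\tau$, $B\sim\text{Bernoulli}(p(U_0))$ and $G\sim N(0,1)$. Set
$$Y=g(U_0)+F(U;U_0,\tau)+\frac{B}{p(U_0)}\,e(U,U_0)+G \tag{14}$$
if $(U,U_0)$ is regular, and $Y=r(U)+G$ otherwise. Then $\mathbb E(Y|X)=r(U)$ exactly, and $\operatorname{Var}(Y|X)\le1+2+1=4$. So the law $Q_b$ of $(X,Y)$ belongs to $\mathcal P(r)$.

Few observations have $B=1$. Indeed, by Cauchy–Schwarz,
$$p(u_0)\le\frac1n+\Delta\int_{u_0-\Delta}^{u_0+\Delta}g'^2 .$$
For regular $(u,u_0)$, the density of $U_0$ at $u_0$ is at most twice the standard normal density at $u$. Using (9), (10) and $D\ge cd^{-4}k^{1/a}$, we obtain
$$n\,\mathbb Ep(U_0)\le1+8n\Delta^2I(k)\le1+Cn^{-\epsilon}d^8(\log n)^2D=o(D). \tag{15}$$

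#### A.3.4 A test that contradicts (H)

Suppose that one of the two conclusions fails. Then there are $c'>0$ and infinitely many $n$ such that, under every $Q_b$, the loss is at most the stated threshold with probability at least $1/2+c'$.

Given pairs $(x,\phi)$, run the following test.

1. For each $i\le n$, draw all the scores of $X_i$ outside the block $\zeta_i$, and draw $\tau_i,B_i,G_i$. Their law does not depend on $b$. If $B_i=1$, also draw $\zeta_i\sim N(0,I_D)$. Let $S$ be the orthogonal complement of these $\zeta_i$.
2. Draw $b$ uniformly on the sphere of radius $\delta$, and let $z$ be its projection on $S$. Reject unless $\dim S>d$ and $|z|\ge\delta/2$.
3. Produce the remaining $\zeta_i$ by Lemma A.3, with $q=(a+3)/\beta$. Compute the $Y_i$ from $b$ as in (14).
4. Run the estimator. In the index problem, accept if $|\hat w-w(b)|^2\le2/k$. In the prediction problem, clip $\hat m$ to $[-L,L]$ and estimate $\|\hat m-m_{w(b)}\|^2$ within $\omega(k)/20$ on fresh Gaussian curves. Accept if the estimate is at most $3\omega(k)/16$.

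Since $\omega(k)\ge v/k$, polynomially many fresh curves make the last estimate accurate with probability $1-o(1)$. By (15), $\mathbb E\operatorname{codim}S=o(D)$, and so $\mathbb E|b-z|^2=o(\delta^2)$. Item 2 therefore rejects with probability $o(1)$.

*Null pairs.* By Lemma A.3(i), the pair formed by $b$ and the sample is within total variation $o(1)$ of one in which the sample has law $Q_b^{\otimes n}$. The test accepts with probability at least $1/2+c'-o(1)$.

*Planted pairs.* Condition on passing item 2, and put $b'=b-z+z'$, so that $|b'|=\delta$.

Given the variables of item 1, $b-z$ and $|z|$, the pair $(z,z')$ is uniform among pairs with a fixed angle on a sphere of $S$. It is therefore exchangeable. The conditional law of the remaining $\zeta_i$ is symmetric in $(z,z')$, because each $\pi_i$ is even. Writing $\mathcal Z=(X_i,\tau_i,B_i)_{i\le n}$, we obtain
$$(b,b',\mathcal Z)\overset{d}{=}(b',b,\mathcal Z). \tag{16}$$

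Let $\mathcal S(b)$ and $\mathcal S(b')$ be the samples computed from $\mathcal Z$ and $(G_i)$ with indices $b$ and $b'$. We compare their responses.

- If $B_i=1$, then $(b'-b)\cdot\zeta_i=0$, so the two responses coincide.
- If $B_i=0$, the density bound in Lemma A.3 and Gaussian tails show that both pairs are regular, simultaneously for all such $i$, with probability $1-o(1)$. The responses then differ only through $F$. By periodicity and (5), they differ by at most $n^{a+1}(2n^{-q})^\beta\le1/n$.

Thus, given $(b,b',\mathcal Z)$ outside an event of probability $o(1)$, the two response vectors are Gaussian with identity covariance and with means at distance at most $n^{-1/2}$. Their total variation distance is $o(1)$.

Say that an output is *close to $b$* if $|\hat w-w(b)|^2\le2/k$, or, in the prediction problem, if the clipped predictor has $\|\hat m-m_{w(b)}\|^2<\omega(k)/4$. We have $|b-b'|^2\ge d^4/(16k)$. By Lemma A.1(i) and the triangle inequality, no output is close to both $b$ and $b'$.

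By (16) and the total variation bound,
$$\begin{aligned}\mathbb P\{\text{output on }\mathcal S(b)\text{ is close to }b\}&=\mathbb P\{\text{output on }\mathcal S(b')\text{ is close to }b'\}\\&=\mathbb P\{\text{output on }\mathcal S(b)\text{ is close to }b'\}+o(1).\end{aligned}$$
The first and last events are disjoint. So the test accepts with probability at most $1/2+o(1)$.

*Size of the test.* The test uses Gaussian sampling, linear algebra, and the functions $r,f,g,p,e$ with arguments bounded by $2\log n$. On their domains these functions are Hölder with polynomially bounded constants. Tables of polynomial size therefore give them to any fixed inverse-polynomial accuracy.

Because of the terms $G_i$, a sufficiently small such error changes the law of the sample by $o(1)$. It does not affect the margins in item 4 either. The test is thus a circuit of size polynomial in $n$, hence in $d$. Its advantage is at least $c'-o(1)$ for infinitely many $d$, which contradicts (H). ∎

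### A.4 Proof of Theorem 3.3(c)

We use the same test, but replace the variables $B_i$ by a decomposition of the Gaussian noise. Decompositions of this kind are used in lattice cryptography, for instance by Brakerski and Döttling (2020).

Take $0<\eta<\min\{\epsilon/2,1/(a+1)\}$, and set
$$d=\lceil n^\eta\rceil,\qquad D=\lfloor cn^{1/(a+1)}\rfloor,\qquad \varsigma^2=\frac1{9n},\qquad \delta^2=D\varsigma^2,\qquad h=\frac{\delta}{16\pi d}.$$
Let $r_n(u)=\sin u+h^\beta\cos(u/h)$. It belongs to $\mathcal R$, since its odd part alone has variance $(1-e^{-2})/2>0.4$.

Draw $b$ and $y-b$ independently from $N(0,\varsigma^2I_D)$. Let $S=y^\perp$, and let $z$ be the projection of $b$ on $S$. Given $y$, we have $b\sim N(y/2,\varsigma^2I_D/2)$. This law is invariant under rotations of $S$, and $|z|^2/\delta^2\to1/2$ in probability.

Reject unless $|z|\ge\delta/2$ and $|b|\le2\delta$. These conditions hold with probability $1-o(1)$, and for small $c$ they imply $w(b)\in\Theta$.

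Produce all the $\zeta_i$ by Lemma A.3, with $\tau_i=2\pi h$ and $q=2$, and draw the other scores independently. Let $\Xi$ be the matrix with rows $\cos(\xi_1^{(i)})\zeta_i^\top$. Reject if its operator norm exceeds $2\sqrt n$. Otherwise draw $G\sim N(0,I_n-\varsigma^2\Xi\Xi^\top)$, whose covariance is at least $I_n/2$, and set
$$Y_i=\sin\xi_1^{(i)}+(\Xi y)_i+h^\beta\cos(U_i/h)+G_i,\qquad U_i=w(b)\cdot\xi^{(i)}.$$
Finish as in item 4, with $k=\lceil32/\delta^2\rceil$. By (4), $\omega(k)\ge h^{2\beta}/4$. Hence $\omega(k)/8\ge n^{-a\beta/(a+1)-\epsilon}$.

*Null pairs.* The curves are Gaussian and independent of $(b,y)$. Since $D=o(n)$, the norm condition holds with probability $1-o(1)$. Ignoring the rejections, $\Xi(y-b)+G$ is $N(0,I_n)$ given $b$ and the curves.

The conditional mean of $Y_i$ differs from $r_n(U_i)$ by
$$\sin U_i-\sin\xi_1^{(i)}-\cos(\xi_1^{(i)})\,b\cdot\zeta_i .$$
By Taylor's formula, the expected sum of squares of these differences is $O(n\delta^4)=O(n^{(1-a)/(1+a)})=o(1)$. So the joint law of $b$ and the sample is within total variation $o(1)$ of that under the model with independent $N(0,1)$ errors.

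*Planted pairs.* Put $b'=b-z+z'$, so that $|b'|=|b|$. Identity (16) holds with $\mathcal Z=(y,X_1,\dots,X_n)$, and all rejection events are symmetric in $(b,b')$.

Replacing $b$ by $b'$ changes only the cosine terms, each by at most $4\pi n^{-2}$ by (5). Also $w(b)\cdot w(b')\le1-\delta^2/32\le1-1/k$, so Lemma A.1(i) applies. As before, the test accepts with probability at most $1/2+o(1)$.

A predictor violating (c) would therefore contradict (H). ∎

### A.5 Proof of Proposition 3.4

We use minimum-distance selection (Devroye and Lugosi, 2001) with median-of-means estimates. For $n$ i.i.d. variables of variance at most $C$, such an estimate has error at most $C'\sqrt{\log(1/\alpha)/n}$ with probability $1-\alpha$, provided $\log(1/\alpha)\le cn$ (Lugosi and Mendelson, 2019).

Let $f_1,\dots,f_M$ be distinct functions bounded by $L$. Put
$$T_{ij}=\frac{\mathbb E\,(Y-f_i)(f_j-f_i)}{\|f_j-f_i\|}.$$
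The variable being averaged has variance at most $4L^2+\sigma^2$. So, with high probability, all the $T_{ij}$ are estimated within $\kappa=C\sqrt{\log(nM)/n}$. Select $i$ minimising $\max_j|\hat T_{ij}|$.

We have $|T_{ij}|\le\|m_{w_0}-f_i\|$ and $T_{ij}+T_{ji}=\|f_i-f_j\|$. The selected function is therefore within $3\min_j\|m_{w_0}-f_j\|+2\kappa$ of $m_{w_0}$. This bound is trivial if $\log(nM)>cn$.

For $k\le n^a$, truncation at $Ck^{1/a}$ coordinates gives a $k^{-1/2}$-net of $\Theta$ with log-cardinality at most $Ck^{1/a}\log n$. Lemma A.1 then proves the first claim.

For the second, also let the link range over step functions on $[-\log n,\log n]$, with step $h$ and values in $n^{-1}\mathbb Z\cap[-L,L]$. This adds $C(h^{2\beta}+1/n)$ to the approximation error and $Ch^{-1}\log^2n$ to $\log M$. Take $h=n^{-1/(2\beta+1)}$ and $k\asymp n^{a/(a\beta+1)}$. ∎

### A.6 Proof of Corollary 4.1

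(a) Theorem 3.3(b) gives every exponent below $\gamma$, and Theorem 3.3(c) excludes those above $a\beta/(a+1)$. Exponents above $2\beta/(2\beta+1)$ are excluded, even with $w_0$ known, by the classical lower bound for univariate Hölder regression with Gaussian errors (Stone, 1982), applied to perturbations of $\sin$ on $[0,1]$. Finally, $a\beta/(a+1)\ge2\beta/(2\beta+1)$ is equivalent to $a(2\beta-1)\ge2$.

(b) The link belongs to $\mathcal R$. Put $k=h_\nu^{-2}/2$. Let $r_<$ be the sum of $\sin$ and the terms of index below $\nu$. Then $|r_<'|\le2/h_{\nu-1}=k^{o(1)}$ as $\nu\to\infty$. By (4) and the triangle inequality,
$$I(k)^{1/2}\le\sup|r_<'|+2h_\nu\sqrt k=k^{o(1)},$$
$$\omega(k)^{1/2}\ge\Big(\sum_{j>k}c_j^2\Big)^{1/2}\ge2^{-\nu-1}h_\nu^\beta-h_{\nu+1}^\beta-\frac{\sup|r_<'|}{\sqrt k}=k^{-\beta/2-o(1)}.$$
The last step uses $\beta<1$.

For small $\epsilon'>0$, take $n=\lfloor k^{(1+1/a)/(1+2\epsilon')}\rfloor$. Then $k_r(n^{1+\epsilon'})\le k$ for large $\nu$. Since $\omega$ is non-increasing, Theorem 3.1(b) gives the threshold $n^{-(1+2\epsilon')a\beta/(a+1)-o(1)}$, which proves the claim. ∎

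## References

Ait-Saïdi, A., Ferraty, F., Kassa, R. and Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* 42.

Balasubramanian, K., Müller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. *EUROCRYPT*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39.

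Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026). A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

Ferraty, F., Peuch, A. and Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris* 336.

Goldwasser, S., Kalai, Y., Peikert, C. and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *Innovations in Computer Science*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

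Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. *Ann. Statist.* 29.

Joshi, N., Koubbi, H., Misiakiewicz, T. and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv:2506.09887.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.

Novo, S., Aneiros, G. and Vieu, P. (2019). Automatic and location-adaptive estimation in functional single-index regression. *J. Nonparametr. Stat.* 31. arXiv:2401.14836.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
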